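\documentclass[letterpaper,twocolumn,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\be}{\boldsymbol{\eta}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title{Divergence Balls and Exact Saddle Point Approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Harremo\"es states that three properties of a natural
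exponential family are equivalent: conditional normalized maximum
likelihood (CNML) is a Bayesian prediction strategy, Jeffreys'
posteriors belong to the conjugated exponential family, and the
renormalized saddle point approximation of the conjugated family is
exact. We give an elementary proof. If CNML is Bayesian, then repeating
the data shows that the prior gives the same mass to all divergence
balls of the same radius. A small divergence ball is nearly an
ellipsoid, and its volume identifies the prior as Jeffreys' prior. No
large sample approximation is used. The proof covers all implications
in every dimension, and it assumes neither continuity of the prior nor
steepness of the family.
\end{abstract}

\section{Introduction}

Having seen $\bx^m=\bx_1,\dots,\bx_m$, one can predict the continuation
$\bx_{m+1}^n$ by Bayes' rule or by the minimum description length
principle. Harremo\"es \cite[Thm.~4]{H18} characterized the exponential
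families for which the two methods give the same answer. The purpose of
this paper is to give a simple proof of his theorem.

Let $\lambda$ be a $\sigma$-finite measure on $\R^d$ that is not
concentrated on a hyperplane. The sample space $\X$ is the support of
$\lambda$, or a subset of the support with full measure, and $M$ is the
interior of its convex hull. With respect to $\lambda$ the model has
densities
\[
p_{\bt}(\bx)=\e^{\bt\cdot\bx-A(\bt)},\qquad
A(\bt)=\ln\int\e^{\bt\cdot\bx}\dd\lambda(\bx).
\]
The parameter space $\Theta$ is any convex set with interior points on
which $A$ is finite. Removing its boundary changes none of the integrals
or suprema below, so we take $\Theta$ to be open. The \emph{convex
conjugate} of $A$ is
$A^*(\bx)=\sup_{\bt\in\Theta}\{\bt\cdot\bx-A(\bt)\}$.

We use the following standard facts \cite[Ch.~7--9]{BN78}. The function
$A$ is smooth on $\Theta$, the mean value $\bmu_{\bt}=\nabla A(\bt)$ lies
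in $M$, the Hesse matrix $\Cov(\bmu_{\bt})$ of $A$ is positive definite,
and $A^*$ is finite on $M$. \emph{Jeffreys' prior} is
$J(\bt)=|\Cov(\bmu_{\bt})|^{1/2}$.

A sequence $\bx^n$ with average $\bar{\bx}_n$ has maximal likelihood
$\e^{nA^*(\bar{\bx}_n)}$. This is finite when the average lies in
\[
K=\{\bx\in\overline M\mid A^*(\bx)<\infty\}\supseteq M.
\]
For $\bx\in K$ put
\[
R_{\bx}(\bt)=A(\bt)+A^*(\bx)-\bt\cdot\bx\ge0 .
\]
For $\bx=\bmu_{\be}$ this is the \emph{Bregman divergence}
\[
D_A(\bt,\be)=A(\bt)-A(\be)-(\bt-\be)\cdot\nabla A(\be).
\]

A \emph{prior} is a measurable density $\pi\ge0$ on $\Theta$ that does
not vanish almost everywhere. It may be improper, and the measure
$\pi(\bt)\dd\bt$ is also called $\pi$. The marginal likelihood of $n$
observations with average $\bx$ is
\[
B_n(\bx)=\int_\Theta\e^{n(\bt\cdot\bx-A(\bt))}\dd\pi(\bt).
\]
The function $B_n$ is convex, and by Fatou's lemma it is lower
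semicontinuous. For $\bx\in K$ the ratio of marginal likelihood to
maximal likelihood is
\[
I_n(\bx)=B_n(\bx)\,\e^{-nA^*(\bx)}=\int_\Theta\e^{-nR_{\bx}}\dd\pi .
\]
The Bayesian predictor and the CNML predictor \cite{RR07} are
\begin{align}
p_\pi(\bx_{m+1}^n\mid\bx^m)&=B_n(\bar{\bx}_n)/B_m(\bar{\bx}_m),
\label{eq:bayes}\\
p^n_{cnml}(\bx_{m+1}^n\mid\bx^m)&=\e^{nA^*(\bar{\bx}_n)}/N_n(\bx^m),
\label{eq:cnml}
\end{align}
where
$N_n(\bx^m)=\int\e^{nA^*(\bar{\bx}_n)}\dd\lambda^{n-m}(\bx_{m+1}^n)$.
Each predictor is defined when its denominator is finite.

The \emph{conjugated exponential family} \cite{H18}, called the dual
family in \cite{Letac22}, has sufficient statistic $\bt$ and cumulant
generating function $A^*$. We say that it exists for sample size $n$ if
some measure $\nu_n$ on $\R^d$ satisfies
\begin{equation}
\int\e^{n\bt\cdot\bx}\dd\nu_n(\bt)=\e^{nA^*(\bx)}\label{eq:dual}
\end{equation}
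for $\bx\in M$. Such a measure is unique, and by Lemma~\ref{lem:convex}
below (\ref{eq:dual}) extends to $\overline M$. The elements of the family
are
\[
\mathrm{d}Q_{n,\bx}(\bt)=\e^{n(\bt\cdot\bx-A^*(\bx))}\dd\nu_n(\bt),
\qquad\bx\in K.
\]
If $Q_{1,\bx}$ exists, then $Q_{n,\bx}$ is the distribution of the average
of $n$ independent draws from it. The sample size is left implicit in
the statement in \cite{H18}, but it enters the proof there in this way.
Section~\ref{sec:gg} shows that it cannot be omitted.

For the conjugated family the saddle point equation
$\nabla A^*(\by)=\bt$ has the solution $\by=\bmu_{\bt}$. At this point
$A^*$ has value $\bt\cdot\by-A(\bt)$ and Hesse matrix
$\Cov(\bmu_{\bt})^{-1}$. Hence the \emph{saddle point approximation}
\cite{Daniels54} to the density of $Q_{n,\bx}$ is
\begin{equation}
(n/\tau)^{d/2}\,\e^{-nR_{\bx}(\bt)}J(\bt),\qquad\bt\in\Theta,
\label{eq:saddle}
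\end{equation}
where $\tau=6.28\ldots$ is the length of the unit circle. To
\emph{renormalize} it is to divide it by its integral.

\section{Main results}

The importance of $I_n$ being constant was recognized by Bartlett
et al.\ \cite[Lem.~3]{B13}. The proof in \cite{H18} obtains this constancy
from invariance under permutations. It then lets $n$ tend to infinity
and appeals to the saddle point approximation to identify the prior.
That step is only indicated there. To carry it out one has to control
the prior near the maximum of the integrand and to bound the rest of the
integral. The necessity of Jeffreys' prior goes back to Hedayati and
Bartlett \cite{HB12a,HB12b}, whose general proof rests on asymptotic
normality of the maximum likelihood estimator.

We replace these arguments by an exact observation: the numbers $I_n$
are moments, so they determine the prior mass of the divergence balls.
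The ingredients have relatives elsewhere. In Christensen's theorem
\cite{Chr70} a measure on a metric space is determined, up to a factor,
by giving equal mass to balls of equal radius. In proper dispersion
models a normalizing constant free of the parameter makes the deviance a
pivot \cite{Jor97}. Small divergence balls are also a known way to
motivate Jeffreys' prior \cite{Bal97}. None of these results is used
below.

\begin{lem}\label{lem:moment}
Let $\bx,\by\in K$ and let $k\ge1$ be an integer. If
$I_n(\bx)=I_n(\by)<\infty$ for $n=k,2k,3k,\dots$, then $R_{\bx}$ and
$R_{\by}$ have the same distribution under $\pi$. In particular
$I_n(\bx)=I_n(\by)$ for all $n$.
\end{lem}
\begin{IEEEproof}
Let $\sigma_{\bx}$ be the image of $\pi$ under $\e^{-kR_{\bx}}$. Then
$t\dd\sigma_{\bx}(t)$ is a finite measure on $(0,1]$ with moments
$I_k(\bx),I_{2k}(\bx),\dots$ By the Weierstrass approximation theorem it
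equals $t\dd\sigma_{\by}(t)$. Divide by $t$.
\end{IEEEproof}

\begin{lem}\label{lem:convex}
If two lower semicontinuous convex functions $\R^d\to(-\infty,\infty]$
are finite and equal on a dense subset of $M$, then they are equal on
$\overline M$.
\end{lem}
\begin{IEEEproof}
The convex hull of the subset contains $M$. On $M$ the functions are
therefore finite, hence continuous, hence equal. For $\by\in M$ and
$\bx\in\overline M$ each of them satisfies
$f(\bx)=\lim_{t\uparrow1}f((1-t)\by+t\bx)$, since convexity gives $\ge$
and semicontinuity gives $\le$. The points on the right lie in $M$.
\end{IEEEproof}

The next lemma uses Lebesgue's differentiation theorem
\cite[Thm.~7.10]{Rudin87}. It states that for almost every $\be$ the
averages of a locally integrable function $f$ over Borel sets shrinking
to $\be$ tend to $f(\be)$, provided that each set fills a fixed fraction
of a Euclidean ball around $\be$ containing it.

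\begin{lem}\label{lem:ball}
Assume that for each $r>0$ the \emph{divergence ball}
$\{\bt\in\Theta\mid D_A(\bt,\be)\le r\}$ has a finite prior mass $v(r)$
that does not depend on $\be\in\Theta$. Then $\pi$ is proportional to $J$
almost everywhere.
\end{lem}
\begin{IEEEproof}
Fix $\be$ and put $q(\bh)=\frac12\bh\cdot\Cov(\bmu_{\be})\bh$. The function
$D_A(\be+\bh,\be)$ is convex in $\bh$, and by Taylor's formula it equals
$(1+o(1))q(\bh)$. Given $\varepsilon>0$, the ball therefore lies between
the two ellipsoids $q(\bt-\be)\le(1\pm\varepsilon)r$ when $r$ is small.
Thus $\pi$ is locally integrable, and the ball has volume
$(1+o(1))\,\omega_d(2r)^{d/2}/J(\be)$, where $\omega_d$ is the volume of
the Euclidean unit ball. Lebesgue's theorem gives
\begin{equation}
\frac{\pi(\be)}{J(\be)}=\lim_{r\to0}\frac{v(r)}{\omega_d(2r)^{d/2}}
\label{eq:limit}
\end{equation}
for almost every $\be$. The right side does not involve $\be$.
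\end{IEEEproof}

\begin{thm}[Harremo\"es]\label{thm:main}
Let $m\ge1$ be such that some sequence of length $m$ has finite maximal
likelihood, which is the case for every $m>d$. The following conditions
are equivalent.
\begin{itemize}
\item[(a)] CNML is a Bayesian prediction strategy: for some prior, the
predictors (\ref{eq:bayes}) and (\ref{eq:cnml}) are defined and equal for
all $n>m$ and all $\bx^m$ with finite maximal likelihood.
\item[(b)] Jeffreys' posteriors are elements of the conjugated family:
for all $n\ge m$ and $\bx\in K$, the posterior for sample size $n$ and
average $\bx$ exists and equals $Q_{n,\bx}$.
\item[(c)] For every sample size $n\ge m$ the conjugated family exists
and its renormalized saddle point approximation is exact.
\end{itemize}
The prior in (a) is proportional to $J$ almost everywhere, and it is
enough to require (a) for one such sequence $\bx^m$.
\end{thm}
\begin{IEEEproof}
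We show that each condition is equivalent to the existence of constants
$0<C_n<\infty$ such that
\begin{equation}
B_n(\bx)=C_n\,\e^{nA^*(\bx)}\qquad(n\ge m,\ \bx\in\overline M)
\label{eq:key}
\end{equation}
holds for Jeffreys' prior.

\emph{From (a) to (\ref{eq:key}).} Let the predictors be defined and equal
given one sequence $\bx^m$ with average $\ba\in K$. Equating
(\ref{eq:bayes}) and (\ref{eq:cnml}) gives
\begin{equation}
B_n(\bar{\bx}_n)=\frac{B_m(\ba)}{N_n(\bx^m)}\,\e^{nA^*(\bar{\bx}_n)}
\label{eq:extension}
\end{equation}
for every longer sequence $\bx^n$ that begins with $\bx^m$. Let $\bx\in M$
be the average of such a sequence $\bx^k$. If $km$ divides $n$, we can
fill $n$ places by repeating $\bx^k$ or by repeating $\bx^m$. The averages
are $\bx$ and $\ba$, so (\ref{eq:extension}) gives
$I_n(\bx)=I_n(\ba)<\infty$. By Lemma~\ref{lem:moment} the equality holds
for all $n$. For $n\ge m$ the common value $C_n=I_n(\ba)$ is at most
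$I_m(\ba)<\infty$.

These points $\bx$ are dense in $M$. Indeed, a rational convex combination
of points of $\X$ is the average of a finite block, and we can append
many copies of the block to $\bx^m$. Lemma~\ref{lem:convex} now gives
(\ref{eq:key}) for the prior $\pi$.

By (\ref{eq:key}) and Lemma~\ref{lem:moment}, the mass
$\pi\{R_{\bx}\le r\}$ is the same for all $\bx\in M$, and it is at most
$\e^{mr}C_m$. Take $\bx=\bmu_{\be}$. Lemma~\ref{lem:ball} shows that $\pi$ is
proportional to $J$.

\emph{From (\ref{eq:key}) to (a).} Integrate (\ref{eq:key}) at
$\bx=\bar{\bx}_n$ over $\bx_{m+1}^n$. Each $p_{\bt}$ has integral 1, so
Tonelli's theorem gives
\[
C_nN_n(\bx^m)=B_m(\bar{\bx}_m)=C_m\,\e^{mA^*(\bar{\bx}_m)}.
\]
Hence both predictors are defined exactly when $\bar{\bx}_m\in K$, and then
(\ref{eq:key}) shows that they are equal.

\emph{Conditions (b) and (c).} Let $\rho_n$ be the measure
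$\e^{-nA(\bt)}J(\bt)\dd\bt$ on $\Theta$. Jeffreys' posterior and the
approximation (\ref{eq:saddle}) are both proportional to
$\e^{n\bt\cdot\bx}\dd\rho_n$, while $Q_{n,\bx}$ is proportional to
$\e^{n\bt\cdot\bx}\dd\nu_n$. So each of (b) and (c) says that, for all
$n\ge m$, a positive multiple of $\rho_n$ satisfies (\ref{eq:dual}). Since
$\int\e^{n\bt\cdot\bx}\dd\rho_n=B_n(\bx)$ for Jeffreys' prior, this is
(\ref{eq:key}).
\end{IEEEproof}

\begin{rem}
Nothing is lost by the restriction on $m$. If the predictors are defined
and equal given any initial sequence, even the empty one, then
(\ref{eq:extension}) and Tonelli's theorem show the same for each of its
extensions with average in $M$, and the theorem applies to such an
extension. In (b) and (c) a single $\bx\in K$ for each $n$ suffices, as
the last step of the proof shows.
\end{rem}

\begin{rem}
If $\ba\in M$, it suffices that the predictors agree for almost every
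continuation. Both sides of (\ref{eq:extension}) are convex functions of
the average $\by$ of the continuation. Being finite almost everywhere,
they are finite and continuous for $\by\in M$. They therefore agree for
all continuations with $\by\in M$, and the proof needs no others.
\end{rem}

The next statement contains \cite[Cor.~5]{H18}. It also confirms that
$\Theta$ is the right domain in (\ref{eq:saddle}).

\begin{cor}
Assume the conditions of Theorem~\ref{thm:main}, or only that some $\nu_n$
exists. Then $\nabla A^*$ maps $M$ bijectively onto $\Theta$, the family is
steep, and $\Theta$ is the interior of $\{A<\infty\}$.
\end{cor}
\begin{IEEEproof}
The Hesse matrix of $A^*$ is invertible at $\bmu_{\bt}$, so $\nu_n$ is not
concentrated on a hyperplane. By (\ref{eq:dual}) the Hesse matrix is then
positive definite on all of $M$, and $\nabla A^*$ is injective and open
there. As $A^*$ is a supremum of affine functions with slopes in the
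convex set $\Theta$, its gradient lies in $\overline\Theta$, and by
openness in $\Theta$. Since $\nabla A^*(\bmu_{\bt})=\bt$, the map is a
bijection with inverse $\nabla A$. Now $\nabla A$ maps the whole interior
of $\{A<\infty\}$ injectively into $M$, so this interior equals $\Theta$.
Finally, steepness is equivalent to this map being onto $M$
\cite[Thm.~9.2]{BN78}.
\end{IEEEproof}

By the proof of the theorem and Lemma~\ref{lem:convex}, a family satisfies
the three conditions exactly when, for Jeffreys' prior and $n\ge m$, the
function $I_n$ is finite and constant on $M$. We check this for the three
families treated in \cite{B13,H18} and for one family in two dimensions.

\section{The Gamma family}

For shape parameter $\alpha$ and rate $\beta=-\theta>0$ we have
$A=-\alpha\ln\beta$, $J=\alpha^{1/2}/\beta$ and
\[
R_x=\beta x-\alpha-\alpha\ln(\beta x/\alpha),\qquad x>0.
\]
Changing $x$ rescales the divergence balls, and Jeffreys' prior is
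invariant under scaling. Explicitly,
\[
I_n(x)=\alpha^{1/2}\e^{n\alpha}(n\alpha)^{-n\alpha}\,\Gamma(n\alpha),
\]
so the conditions hold with $m=1$. Under $Q_{n,x}$ the rate $\beta$ is
Gamma distributed with shape $n\alpha$ and rate $nx$.

\section{The Gaussian location family}

With co-variance matrix $\Sigma$ we have
$A(\bt)=\frac12\bt\cdot\Sigma\bt$, and $J$ is constant. The divergence
balls of radius $r$ are translates of one ellipsoid, so
$v(r)=\omega_d(2r)^{d/2}$ and no limit is needed in (\ref{eq:limit}). We
get $I_n=(\tau/n)^{d/2}$, and the conditions hold with $m=1$.

\section{The Poisson-exponential family}

Here $A=\kappa/(2\beta)$ with $\beta=-\theta>0$, and
$A^*(x)=-(2\kappa x)^{1/2}$ for $x\ge0$. In terms of
$u=(\kappa/(2\beta))^{1/2}$, Jeffreys' prior is $2^{3/2}\dd u$ and
\[
R_x=(u-c/u)^2,\qquad c=(\kappa x/2)^{1/2}.
\]
The set $\{R_x\le r\}$ is an interval with end points
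$u=\frac12\left((r+4c)^{1/2}\pm r^{1/2}\right)$. Its length is $r^{1/2}$
for every $x\ge0$. Thus $v(r)=2(2r)^{1/2}$ and $I_n=(\tau/n)^{1/2}$, and
the conditions hold with $m=1$.

A sample consisting of zeros has positive probability, and for such a
sample the likelihood has no maximizer in $\Theta$. It is still covered by
Theorem~\ref{thm:main}, because $0\in K$. Jeffreys' posterior for $\beta$
is a L\'evy distribution when $x=0$ and an inverse Gaussian distribution
when $x>0$.

\section{The Gamma-Gaussian family}\label{sec:gg}

Let $X_1$ be Gamma distributed with shape $\alpha$, and given $X_1$ let
$X_2$ be Gaussian with mean 0 and variance $X_1$. The family generated by
this distribution has $A=-\alpha\ln u$ after a shift of $\theta_1$, where
$u=-\theta_1-\theta_2^2/2>0$. For $x_1>0$ we find $J=\alpha u^{-3/2}$ and
\begin{align*}
A^*(\bx)&=\frac{x_2^2}{2x_1}-\alpha\ln\frac{x_1}{\alpha}-\alpha,\\
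R_{\bx}&=ux_1-\alpha-\alpha\ln\frac{ux_1}{\alpha}
+\frac{x_1}{2}\Bigl(\theta_2-\frac{x_2}{x_1}\Bigr)^2.
\end{align*}
Integration over $\theta_2$ and $u$ gives
\[
I_n(\bx)=\alpha\tau^{1/2}\e^{n\alpha}(n\alpha)^{-n\alpha}\,
\Gamma\bigl(n\alpha-\tfrac12\bigr)
\]
for $n\alpha>\frac12$. The conditions therefore hold for every
$m>1/(2\alpha)$.

For $\alpha<\frac12$ the measure $\nu_1$ does not exist. This threshold is
known; see \cite{Yahata26}, where it is attributed to Casalis and Letac.
To verify it, note that averages of many draws from $Q_{1,\bx}$ would lie
in $\Theta$, so $u\ge0$ on the support of $Q_{1,\bx}$. But at $\bx=(1,0)$ the
derivatives of $A^*$ give $E[\theta_1]=-\alpha$ and $E[\theta_2^2]=1$,
whence $E[u]=\alpha-\frac12<0$. Thus CNML can be Bayesian although the
conjugated family does not exist for a single observation, and this is
why (b) and (c) refer to the sample size.

\end{document}
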